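# Threshold functions with minimum specification number encode all Diophantine equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The specification number of a Boolean threshold function of $n$ variables is the least number of labelled points that distinguish it from all other threshold functions. It is at least $n+1$, and describing the functions that attain this bound is an open problem. If the variables of such a function fall into $t$ blocks of symmetric variables, then the function is determined by the block sizes and by a $(t+1)\times t$ table of its essential points, which we call a pattern. We show that every Diophantine equation has a pattern whose possible block sizes project bijectively onto the positive integer solutions of the equation. Hence no algorithm decides whether a given pattern occurs. We also show that the functions attaining the bound cannot be generated from finitely many of them by operations that add a bounded number of variables and keep the existing essential points. Finally, every threshold function is a restriction of one that attains the bound.

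*Keywords:* Boolean threshold function, specification number, essential points, Hilbert's tenth problem

## 1. Introduction

In the model of teaching due to Goldman and Kearns [6], a teacher communicates a function from a known class by showing labelled points that fit no other member of the class. The least number of points needed is the *specification number* of the function. For a Boolean threshold function of $n$ variables this number is at least $n+1$, and the unique smallest teaching set consists of the *essential points* of the function [2,7]. We write $\mathcal T_n$ for the set of functions attaining the bound and $\mathcal T$ for the union of these sets.

Anthony, Brightwell and Shawe-Taylor [2] conjectured that $\mathcal T$ contains only linear read-once functions. This was refuted in [9,10], which left the problem of finding the correct description. Lozin, Zamaraev, Zamaraeva and Zolotykh [11] studied three operations that produce members of $\mathcal T_{n+1}$ from members of $\mathcal T_n$. They showed that $\mathcal T$ is not closed under restrictions, and asked whether finitely many operations generate it. Anthony [1] identified $\mathcal T_n$ with the simplicial chambers of a hyperplane arrangement, analysed the operations geometrically and settled a conjecture from [11] about a fourth operation, leaving the classification open. For comparison, the average specification number is $2n-o(1)$ [14].

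The families constructed in [11] suggest a natural first stage of a classification: fix the number $t$ of distinct weights and let their multiplicities vary. The essential points then follow one of finitely many tables, which we call *patterns*. It remains to say, for each pattern, which multiplicities are possible. In this paper we show that already this stage is algorithmically unsolvable.

Our main result, Theorem 6, constructs for every integer polynomial a pattern whose possible multiplicities correspond bijectively to the positive integer zeros of the polynomial. Consequently, it is undecidable whether a pattern occurs in $\mathcal T$. There is even a single pattern for which the possible sizes of one block of variables form an undecidable set.

Nonlinear conditions already appear with three weights. We use an explicit example to answer the question of [11] in the negative for operations that add boundedly many variables and keep the existing essential points (Corollary 1). The three operations of [11] are of this kind. Our construction also shows that every threshold function is a restriction of a function in $\mathcal T$ (Theorem 7).

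The closest universality result we know is that of Kühne [8], who found every rational hyperplane arrangement as a minor of a resonance arrangement. That result concerns linear dependencies among Boolean points, whereas here we must control all facets of one chamber.

Section 2 contains the preliminaries and Section 3 the example with three weights. Section 4 converts systems of linear inequalities into patterns, and Section 5 encodes equations by such systems. We derive the consequences in Section 6 and discuss open problems in Section 7.

## 2. Preliminaries

Let $B=\{0,1\}$ and $\mathbb N=\{1,2,\dots\}$. A function $f:B^n\to B$ is *threshold* if some affine function is positive on the ones of $f$ and negative on its zeros. A *restriction* of $f$ is obtained by fixing the values of some variables. Two variables are *symmetric* if exchanging them does not change $f$.

### 2.1. Essential points and slacks

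A point is *essential* for a threshold function $f$ if changing the value of $f$ at this point alone gives a threshold function. A set of points *specifies* $f$ if no other threshold function agrees with $f$ on it.

**Theorem 1** ([2,7]; see also [1]). *A set specifies a threshold function $f$ on $B^n$ if and only if it contains all essential points of $f$. There are at least $n+1$ such points.*

A *sample* is a list of points of $B^n$ labelled 0 or 1. For an affine function $\ell$, the *slack* of a labelled point $\mathbf a$ is $\ell(\mathbf a)$ if the label is 1, and $-\ell(\mathbf a)$ otherwise. Slacks are linear forms in $\ell$. Let $K$ be the cone on which all slacks are non-negative. A linear form is *definite* if it is non-negative throughout $K$ or non-positive throughout $K$.

The next lemma restates the description of $\mathcal T_n$ by simplicial chambers [1].

**Lemma 1.** *A sample of $n+1$ points is the labelled set of essential points of a function in $\mathcal T_n$ if and only if its slacks form a basis of the space of linear forms and $\ell(\mathbf x)$ is definite for every $\mathbf x\in B^n$.*

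**Proof.** Suppose the two conditions hold. The interior of $K$ is non-empty and consists of the affine functions that strictly agree with the sample. Each $\ell(\mathbf x)$ is a non-zero definite form, so it has a constant strict sign there. Hence exactly one threshold function agrees with the sample, and Theorem 1 applies.

Conversely, suppose the sample specifies $f$. Then $K$ has an interior point. If $\ell(\mathbf x)$ took both signs on $K$, generic interior points would give two threshold functions agreeing with the sample. So all these forms are definite. If all slacks vanish at $\ell$, then $\pm\ell\in K$, and definiteness gives $\ell=0$. Thus the $n+1$ slacks form a basis. □

### 2.2. Symmetric variables and patterns

**Definition 1.** A *pattern of width $t$* is a table with $t$ columns and $t+1$ rows, with entries in $\{0,1,0^*,1^*\}$ and a label 0 or 1 for each row. Every row and every column contains at most one starred entry. A *size vector* assigns a positive integer to each column containing a star. The other columns have size 1.

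A pattern and a size vector define a sample as follows. Replace each column by a *block* of variables of the given size. An entry 0 or 1 gives that value to the whole block. An entry $1^*$ means that exactly one variable of the block equals 1, and its row gives one point for each choice of this variable. Similarly, $0^*$ means that exactly one variable equals 0.

If there are $n$ variables in total, the sample has $n+1$ points. The size vector is *admissible* if these are the labelled essential points of a function in $\mathcal T_n$. The variables in each block are then symmetric. By averaging, the function can be represented with at most $t$ distinct weights.

Every function in $\mathcal T$ with at most $t$ distinct weights arises in this way. To see this we use the following fact.

**Lemma 2** ([11, Lemma 5]). *If $x_i$ and $x_j$ are symmetric variables of $f\in\mathcal T_n$, then exactly two essential points of $f$ have different $i$-th and $j$-th coordinates. These two points agree in all other coordinates.*

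**Lemma 3.** *Let the variables of $f\in\mathcal T_n$ be partitioned into $t$ blocks of pairwise symmetric variables. Then the essential points of $f$ are given by a pattern of width $t$ with these blocks.*

**Proof.** Let $C$ be a block with $|C|\ge2$. Take an essential point $\mathbf a$ with $a_i\ne a_j$ for some $i,j\in C$. By Lemma 2, no transposition of symmetric variables other than $i,j$ changes $\mathbf a$. Hence $\mathbf a$ is constant on every other block and on $C\setminus\{i,j\}$.

Thus $\mathbf a$ has a single exceptional coordinate in $C$, and its $|C|$ images under permutations of $C$ form a starred row. Any two variables of $C$ take different values at two of these images, so no further essential point is non-constant on $C$. The essential points that are constant on all blocks give the unstarred rows. The number of rows is $n+1-\sum_C(|C|-1)=t+1$. □

**Example 1.** The functions $f_{n,k}=x_1(x_2\vee\dots\vee x_k)\vee x_2\cdots x_n$, $3\le k<n$, of [11] share one pattern of width 3. Its blocks are $\{x_1\}$, $\{x_2,\dots,x_k\}$ and $\{x_{k+1},\dots,x_n\}$. The rows $(1,1^*,0)$ and $(0,1,1)$ have label 1, and the rows $(0,1,0^*)$ and $(1,0,1)$ have label 0.

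### 2.3. Diophantine sets

**Theorem 2** (Davis, Putnam, Robinson and Matiyasevich [3,12]). *A set $S\subseteq\mathbb N^k$ is recursively enumerable if and only if it is a coordinate projection of the set of positive integer zeros of an integer polynomial. No algorithm decides whether an integer polynomial has a zero in positive integers.*

## 3. Functions with three weights that cannot be built in small steps

Consider the following pattern $P_0$, with blocks $X,Y,Z$ of sizes $a,b,c$.

| $X$ | $Y$ | $Z$ | label |
|:-:|:-:|:-:|:-:|
| $1^*$ | 0 | 0 | 1 |
| 1 | $1^*$ | 0 | 0 |
| 0 | 0 | $1^*$ | 0 |
| 0 | 1 | 1 | 1 |

In this section we identify a point with the set of variables equal to 1 in it.

**Theorem 3.** *The vector $(a,b,c)$ is admissible for $P_0$ if and only if $c=(a-1)b$ or $c=(a-1)b+2$.*

**Proof.** Write $\ell(U)=\sum_{v\in U}w_v-t$. Each variable $v$ is the exceptional variable of one sample point, whose slack we denote by $\sigma_v$. Let $\sigma_0$ be the slack of the last row. For $x\in X$, $y\in Y$ and $z\in Z$ put

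$$\nu_x=\sigma_x,\qquad \nu_y=\sigma_y+\sum_{x'\in X}\sigma_{x'},\qquad \nu_z=\sigma_z,$$

and let $\nu(U)=\sum_{v\in U}\nu_v$. Then $w_x=t+\nu_x$, $w_y=-(a-1)t-\nu_y$ and $w_z=t-\nu_z$. Therefore

$$\ell(U)=\lambda(U)\,t+\nu(U\cap X)-\nu(U\setminus X), \tag{1}$$

where $\lambda(U)=|U\cap X|-(a-1)|U\cap Y|+|U\cap Z|-1$. Let $d=\lambda(Y\cup Z)=c-(a-1)b-1$. The last row gives

$$d\,t=\sigma_0+\nu(Y\cup Z).$$

If $d=0$, the slacks are linearly dependent. Otherwise they determine $t$ and all weights, so they form a basis.

Suppose $|d|=1$. Then $t$ is definite, and $|t|\ge\nu(Y\cup Z)\ge\nu(X)$ on $K$. By (1), $\ell(U)$ is definite whenever $\lambda(U)\ne0$. If $\lambda(U)=0$ and $U$ meets $Y$, then $\ell(U)\le0$ on $K$. If $\lambda(U)=0$ and $U$ misses $Y$, then $U$ is a single variable and belongs to the sample. Hence the vector is admissible by Lemma 1.

Suppose $|d|\ge2$. If $d>0$, let $U$ consist of one variable of $X$ and one variable $v\in Z$. If $d<0$, let $U$ consist of $a-1$ variables of $X$ and one variable $v\in Y$. In both cases $\lambda(U)=d/|d|$. When $\sigma_0=1$ and the other slacks vanish, $\ell(U)=1/|d|>0$. When $\sigma_v=1$ and the other slacks vanish, $\ell(U)=1/|d|-1<0$. So $\ell(U)$ is not definite. □

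The vector $(2,1,1)$ gives $f_{4,3}$ up to renaming and negating variables. We now show that large members of this family are out of reach of a wide class of operations.

**Definition 2.** Let $k\ge1$. A function $g\in\mathcal T_{n+k}$ *inherits from* $f\in\mathcal T_n$ if there are $k$ coordinates such that every labelled essential point of $f$ is obtained from a labelled essential point of $g$ by deleting these coordinates. An operation on $\mathcal T$ is *conservative* if its result always inherits from its argument.

Thus a conservative operation may append arbitrary rows and columns to the matrix of essential points, provided that the result stays in $\mathcal T$.

The three operations of [11] are conservative. Adding a variable and extension on a variable each place a copy of $f$ in a hyperplane $y=0$, $y=1$ or $x_i+y=1$, and assign the remaining points according to their side of it. This preserves thresholdness for every $f$, so essential points stay essential. For the symmetric variables extension, the claim follows from the list of essential points in the proof of [11, Theorem 7].

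**Theorem 4.** *Let $k\ge1$, $a\ge2k+4$ and $n=a^2+a$. The function $g_a\in\mathcal T_n$ given by $P_0$ and the size vector $(a,a,a^2-a)$ does not inherit from any function in $\mathcal T_{n-k}$.*

**Proof.** Suppose it inherits from $f$. The sample of $f$ is obtained from that of $g_a$ by deleting $k$ variables and $k$ points. Let $X',Y',Z'$ be the remaining blocks, of sizes $a',b',c'$. Call a variable *intact* if neither it nor the sample point in which it is exceptional has been deleted. Every block contains at least four intact variables.

Suppose some variable was deleted while its point was kept. If this variable was in $X\cup Z$, then $\emptyset$ is essential for $f$. For intact $x\in X'$ and $z\in Z'$ we have

$$\ell(\{x,z\})=\ell(\{x\})+\ell(\{z\})-\ell(\emptyset).$$

If the variable was in $Y$, then $X'$ is an essential zero of $f$. For distinct intact $y,y'\in Y'$ we have

$$\ell(X'\cup\{y,y'\})=\ell(X'\cup\{y\})+\ell(X'\cup\{y'\})-\ell(X').$$

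In both cases the right-hand side is a combination of three distinct slacks with coefficients of both signs. This contradicts Lemma 1.

Hence the deleted points are exactly those of the deleted variables, and $(a',b',c')$ is admissible for $P_0$. If $a'=b'=a$, then $c'=a^2-a-k$, contrary to Theorem 3. Otherwise Theorem 3 gives $c'\le(a-1)^2+2$. Then at least $a-3>k$ variables were deleted from $Z$, again a contradiction. □

**Corollary 1.** *The set $\mathcal T$ cannot be generated from finitely many of its members by conservative operations that add a bounded number of variables. Any such system misses infinitely many members of $\mathcal T$ with at most three distinct weights.*

The same holds if duality and the renaming and negation of variables are also allowed, since they preserve both $\mathcal T$ and inheritance.

## 4. From linear inequalities to patterns

In the proof of Theorem 3, every weight was an integer multiple of one unit plus an error. For the general construction we need many thresholds for the same weights, together with linear inequalities between these thresholds. In this section we show that unstarred columns can simulate both.

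**Definition 3.** A *scheme* consists of

- a finite set of columns, each declared *positive* or *negative*, at least one of them positive;
- a finite set $J$ of *cuts* and a rational subspace $L\subseteq\mathbb R^J$ containing the all-ones vector;
- rows, each consisting of a word over $\{0,1,1^*\}$ indexed by the columns, a cut and a label, with at most one star in each row and each column;
- *side constraints*, which are vectors $\mathbf c\in\mathbb Z^J$ with coordinate sum zero.

The total number of rows and side constraints must equal the number of columns plus $\dim L$.

A size vector expands the columns into $N$ variables and the rows into points, as in Section 2.2. The *parameters* are the pairs $(w,\tau)\in\mathbb R^N\times L$. A point $\mathbf a$ of a row with cut $j$ has slack $w\cdot\mathbf a-\tau_j$ if its label is 1, and $\tau_j-w\cdot\mathbf a$ otherwise. A side constraint has slack $\mathbf c\cdot\tau$. The cone $K$ and definite forms are defined as before. We usually describe a row by the inequality it imposes.

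Let $\mathbf x^+$ and $\mathbf x^-$ be the indicator vectors of the positive and the negative blocks, and put $S^\pm=w\cdot\mathbf x^\pm$. Consider the following conditions on a size vector.

- **(A1)** The slacks form a basis of the linear forms in the parameters.
- **(A2)** On $K$, the weights in positive blocks are non-negative and those in negative blocks are non-positive.
- **(A3)** The form $w\cdot\mathbf x-\tau_j$ is definite for all $\mathbf x\in B^N$ and $j\in J$.

Under (A2), $S^+$ and $S^-$ are the maximum and the minimum of $w\cdot\mathbf x$.

Suppose there are no side constraints, $J=B^m$, and $L$ is the space of affine functions on $B^m$. Appending each row's cut to its word then turns the scheme into a pattern. By Lemma 1, a size vector is admissible for this pattern exactly when (A1) and (A3) hold.

**Definition 4.** An *initial scheme* is a scheme with $L=\mathbb R^J$ and two distinguished cuts $h^-,h^+$. A size vector is *regular* for it if (A1) and (A2) hold. It is *proper* if (A1)–(A3) hold and, on $K$,

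- **(A4)** the slack of every side constraint is at most $\min_\alpha|w_\alpha|$;
- **(A5)** $\tau_{h^-}\le\tau_j\le\tau_{h^+}$ for all $j$, and moreover $\tau_{h^-}\le0$ and $\tau_{h^+}\ge2S^+$.

We will replace each side constraint $\mathbf c$ by an equation

$$\mathbf c\cdot\tau=\sum_{i=1}^{k}(\tau_{p_i}-\tau_{q_i}),\qquad k=\|\mathbf c\|_1+4, \tag{2}$$

where $p_1,\dots,p_k,q_1,\dots,q_k$ form a *group* of new cuts that occur in no other equation. Cuts outside the groups are called *free*. The equations (2) will become affine dependencies among Boolean points, a device reminiscent of the magic square games of Taylor and Zwicker [13].

We start with an auxiliary statement. Its last part uses a standard argument about affine functions with few values on a slice of the cube (compare [5]).

**Lemma 4.** *Let $L$ be defined by equations of the form (2).*

1. *Boolean values prescribed on the free cuts and on at most four cuts of each group extend to a Boolean vector of $L$.*
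2. *The Boolean vectors of $L$ span $L$.*
3. *If $\lambda\cdot\mathbf v\in\{-1,0,1\}$ for all Boolean $\mathbf v\in L$, then the functional $\lambda$ coincides on $L$ with $0$, $\pm\tau_j$ or $\tau_j-\tau_{j'}$ for some cuts $j,j'$.*

**Proof.** In each group use the coordinates $v_{p_i}$ and $1-v_{q_i}$. For a Boolean vector, (2) says that exactly $k+\mathbf c\cdot\mathbf v$ of these $2k$ coordinates equal 1. This number lies between 4 and $2k-4$, which proves part 1.

Exchanging a 0 and a 1 among these coordinates keeps a vector in $L$. The resulting differences span the vectors of $L$ that vanish on the free cuts. Together with part 1, this proves part 2.

For part 3, consider the coefficients of $\lambda$ in the new coordinates of one group. Suppose there are three disjoint pairs of coordinates, each with unequal coefficients. Take a Boolean vector of $L$ with one 0 and one 1 in each pair. Independent exchanges in the three pairs give at least four values of $\lambda\cdot\mathbf v$, because three non-zero numbers have at least four distinct subset sums. This is impossible.

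A maximal family of such pairs therefore covers at most four coordinates, and all remaining coefficients are equal. We make them zero by adding to $\lambda$ a multiple of equation (2), and we do this in every group. By part 1, every subset sum of the entries of the resulting vector lies in $\{-1,0,1\}$. So it has at most one entry 1, at most one entry $-1$, and no other non-zero entries. □

**Theorem 5.** *From an initial scheme one can compute a pattern, whose columns are those of the scheme and some further unstarred columns, such that every proper size vector is admissible and every admissible size vector is regular.*

*Moreover, each cut $j$ has an assignment $\mathbf z_j$ to the further columns with the following property. If $f$ is the function given by a proper size vector, then $f(\mathbf x,\mathbf z_j)=1$ if and only if $w\cdot\mathbf x\ge\tau_j$ throughout $K$.*

**Proof.** We modify the scheme in a sequence of steps. Each step comes with a linear map from the new parameters onto the old ones. Call a step *faithful* if, for every size vector,

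- (A1) holds after the step if and only if it holds before;
- the new cone is mapped onto the old cone;
- for each old cut $j$, some fixed assignment to the new columns turns the new forms at $j$ into the old forms $w\cdot\mathbf x-\tau_j$.

All our steps will be faithful. Except in Step 1, the first two properties hold because the old slacks are unchanged and each new row introduces one new parameter, with coefficient $\pm1$.

We will also check that (A2) and (A3) are preserved when the size vector is proper for the initial scheme. The estimates below refer to such a vector and hold throughout the current cone.

*Step 1: removing the side constraints.* Replace each side constraint by a group of cuts, the equation (2), and the $2k$ rows

$$\tau_{q_i}\le S^+\le\tau_{p_i}\qquad(1\le i\le k),$$

all with the word $\mathbf x^+$. Equation (2) says that the $2k$ new slacks add up to the old one. They are otherwise arbitrary, so the step is faithful.

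By (A4), every $\mathbf x\ne\mathbf x^+$ satisfies $w\cdot\mathbf x\le S^+-\min_\alpha|w_\alpha|\le\tau_{q_i}$. Thus (A3) is preserved. The new cuts lie in $[0,2S^+]$, so $h^-$ and $h^+$ are still the smallest and the largest cut.

*Step 2: adding a variable.* Suppose we know a smallest and a largest cut, with values $\tau_{\min}\le0\le\tau_{\max}$. We use two versions of the operation of adding a variable from [2]. Each adds a column $z$, with entry 0 in the old rows, and one new row:

- $\mathsf A^+$ adds a positive column and the row $S^-+w_z\ge\tau_{\max}$, with word $(\mathbf x^-,1)$;
- $\mathsf A^-$ adds a negative column and the row $S^++w_z\le\tau_{\min}$, with word $(\mathbf x^+,1)$.

Both are faithful and preserve (A2). All forms with $z=1$ are non-negative after $\mathsf A^+$ and non-positive after $\mathsf A^-$, so (A3) is preserved. Also,

$$\mathsf A^+\text{ increases }S^+\text{ by at least }\tau_{\max}+|S^-|,\qquad \mathsf A^-\text{ increases }|S^-|\text{ by at least }|\tau_{\min}|+S^+. \tag{3}$$

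We now apply $\mathsf A^+$ and then $\mathsf A^-$, using $h^+$ and $h^-$. Afterwards all cuts lie in $[S^-,S^+]$.

*Step 3: ordering the cuts.* This step is a variant of the extension on a variable from [11]. Suppose all cuts lie in $[S^-,S^+]$, and let $\mathbf v\in L$ be Boolean. Add a positive column $z$, whose entry in an old row with cut $j$ is $v_j$. Add a free cut $*$, so that $L$ becomes $L\oplus\mathbb R$. Finally add the two rows

$$S^+\le\tau_*\le S^-+w_z,$$

with words $(\mathbf x^+,0)$ and $(\mathbf x^-,1)$. Here $S^\pm$ and $\mathbf x^\pm$ refer to the old scheme. Write the new value of an old cut $j$ as $\tau_j+w_zv_j$. Since $\mathbf v\in L$, this defines a map to the old parameters, and the step is faithful.

The forms at the cut $*$ are definite by the two new rows. At an old cut, a form with $z=v_j$ is an old form. A form with $z\ne v_j$ equals $w\cdot\mathbf x-\tau_j\pm w_z$, and it is definite because $w_z\ge S^+-S^-$. Thus (A2) and (A3) are preserved, and all cuts lie in the new interval $[S^-,S^+]$.

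The cuts with $v_j=0$ are now at most $\tau_*$, and those with $v_j=1$ are at least $\tau_*$. Differences within either set are unchanged.

We perform this step for every Boolean vector of the space $L$ from Step 1 that vanishes at $h^-$, extending it by zeros to the cuts added in the meantime. By Lemma 4(1), these vectors separate any two cuts from Step 1. At the end, therefore, the cuts lie in a known linear order. We still have $\tau_{\min}\le0\le\tau_{\max}$, since the value at $h^-$ has not changed and no value has decreased.

*Step 4: representing cuts by Boolean points.* Let $\mathbf v^1,\dots,\mathbf v^m$ be all Boolean vectors of the current space $L$. Identify a cut $j$ with the point $\mathbf u_j=(v^1_j,\dots,v^m_j)\in B^m$, and let $H$ be the affine hull of these points. By Lemma 4, the points are distinct and $L$ becomes the space of affine functions on $H$.

The coordinates of $\sum_j\lambda_j\mathbf u_j$ are the numbers $\lambda\cdot\mathbf v^i$. Call a vector *ternary* if its entries lie in $\{-1,0,1\}$. Apply Lemma 4(3) with $\sum_j\lambda_j=1$ and with $\sum_j\lambda_j=0$, recalling that $L$ contains the all-ones vector. It shows that every Boolean point of $H$ is a cut, and that every ternary vector parallel to $H$ is a difference of two cuts. Hence we have the following property.

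**(O)** The set of cuts is $H\cap B^m$, it spans $H$ affinely, and $L$ is the space of affine functions on $H$. The increment of $\tau$ along each ternary vector parallel to $H$ has a known weak sign, independent of the proper size vector and of the point of the cone.

In particular, (O) identifies a smallest and a largest cut, so $\mathsf A^\pm$ can be applied. These operations preserve (O).

*Step 5: filling the cube.* Suppose $H\ne\mathbb R^m$. Let $H'$ be spanned by $H$ and one more Boolean point, and put $J'=H'\cap B^m$. Let $\mu$ be an affine function on $H'$ with zero set $H$. Scale it so that $|\mu|\ge1$ on $J'\setminus H$ and $\mu=1$ at some point of $J'$.

The points of $J'$ with $\mu=1$ differ by ternary vectors parallel to $H$. By (O), we know one of them, say $\mathbf y^*$, at which every affine extension of $\tau$ is smallest among these points. Each affine function on $H'$ has a unique form

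$$\tau'=\tilde\tau+M\mu,$$

where $\tilde\tau$ is the extension of $\tau=\tau'|_H$ with $\tilde\tau(\mathbf y^*)=0$.

Put $D=\tau_{\max}-\tau_{\min}$, so that $|\tau_j|\le D$ for all old cuts. The values of $\tilde\tau$ on $J'$, and its increments along ternary vectors parallel to $H'$, are fixed linear combinations of the $\tau_j$. So their absolute values are at most $CD$ for a computable constant $C$. Let $\gamma$ be the least non-zero absolute increment of $\mu$ along these vectors, and note that $\gamma\le1$. Choose an integer $q\ge C/\gamma$.

Apply $\mathsf A^+$ once, then $\mathsf A^-$ $q$ times, and then $\mathsf A^+$ twice. By (3),

$$S^+\ge2|S^-|\ge2qD.$$

Now replace the set of cuts by $J'$ and $L$ by the affine functions on $H'$. Add the row $M\ge S^+$, with word $\mathbf x^+$ and cut $\mathbf y^*$. This step is faithful.

Since $M\gamma\ge CD$, the increment of $\tau'$ along a ternary vector parallel to $H'$ but not to $H$ has the sign of the increment of $\mu$. So (O) holds for $H'$. It follows that the cuts with $\mu>0$ satisfy $\tau'\ge\tau'(\mathbf y^*)=M\ge S^+$. The cuts with $\mu<0$ satisfy $\tau'\le CD-M\le S^-$. Thus (A2) and (A3) are preserved, and so is $\tau_{\min}\le0\le\tau_{\max}$. We repeat this step until $H=\mathbb R^m$.

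The final scheme is a pattern, and it was computed without reference to a size vector. If the recorded signs ever fail to identify a required extreme point, then no vector is proper and we may choose any point; faithfulness is unaffected.

A proper vector satisfies (A1) and (A3) in the final scheme, so it is admissible. The assignments $\mathbf z_j$ are provided by faithfulness, together with the points $\mathbf u_j$.

Conversely, let a size vector be admissible. By faithfulness, (A1) and (A3) hold at every stage. Consider the first application of $\mathsf A^+$, and let $\sigma$ be its new slack. The form at the point $(\mathbf x,1)$ and the cut $h^+$ is $w\cdot(\mathbf x-\mathbf x^-)+\sigma$. It is positive for large $\sigma$, so by definiteness it is non-negative for $\sigma=0$. Hence $\mathbf x^-$ minimizes $w\cdot\mathbf x$ throughout the cone. This is (A2), and the vector is regular. □

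## 5. Encoding a Diophantine equation

A block of $N$ variables of weight $g$ has total weight $Ng$. We will let $g$ depend on two units $\theta$ and $\Theta$ whose ratio is not fixed. One block then multiplies two integers by the same number $N$. For example, the identity

$$N(\theta+b\Theta)=a\theta+c\Theta$$

says that $N=a$ and $ab=c$. To measure the error in the weights of a block, we pair it with a block of opposite weight.

### 5.1. Programs

A *program* is a list of instructions $1,\dots,s$. Instruction $i$ has integer coefficients $a_i,b_i$ and $c_{ij}$ for $j<i$, and is either *open* or *fixed*. It receives a *multiplicity* $N_i\in\mathbb N$, which must be 1 if the instruction is fixed. The multiplicities define linear forms in two indeterminates:

$$g_i=a_i\theta+b_i\Theta+\sum_{j<i}c_{ij}N_jg_j .$$

Let $p\in\mathbb Z[x_1,\dots,x_k]$. Write $p=0$ as an equality of two non-zero polynomials with non-negative coefficients, and introduce an unknown for each subexpression. This gives a system in positive integers $n_1,\dots,n_r$ whose equations have the forms

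$$n_i=1,\qquad n_i+n_j=n_l,\qquad n_in_j=n_l.$$

Its solutions correspond bijectively to the positive zeros $(n_1,\dots,n_k)$ of $p$. The remaining unknowns are polynomials in $n_1,\dots,n_k$ with non-negative integer coefficients.

The program of this system begins with the following open instructions, in this order:

1. for each $i\le r$, one with form $\theta$, whose multiplicity we call $n_i$;
2. for each $i\le r$, one with form $\Theta$ and multiplicity $n_i'$, and one with form $\theta+\Theta$ and multiplicity $n_i''$;
3. for each equation $e$ of the form $n_in_j=n_l$, one with form $\theta+n_j'\Theta$ and multiplicity $m_e$.

Each open instruction is followed immediately by a fixed instruction with the same form.

The *tests* are the following forms:

$$\begin{array}{ll}
n_i''(\theta+\Theta)-n_i\theta-n_i'\Theta &\text{for each } i\le r,\\
m_e(\theta+n_j'\Theta)-n_i\theta-n_l'\Theta &\text{for each equation } e:\ n_in_j=n_l,\\
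n_i\theta+n_j\theta-n_l\theta &\text{for each equation } n_i+n_j=n_l,\\
n_i\theta-\theta &\text{for each equation } n_i=1.
\end{array}$$

Each test is a fixed integer combination of $\theta$ and the totals $N_jg_j$. For each test $T$ we append two fixed instructions, with forms $\theta+2T$ and $\theta-2T$.

Call the multiplicities *correct* if all tests vanish identically. This happens exactly when $(n_1,\dots,n_r)$ solves the system, $n_i'=n_i''=n_i$ for all $i$, and $m_e=n_i$ for each equation $e:\ n_in_j=n_l$. Correct multiplicities have the following property.

**(★)** We have $g_1=\dots=g_{2r}=\theta$. Every $g_i$ is non-zero, has $\theta$-coefficient 0 or 1, and has a non-negative $\Theta$-coefficient. Every $N_i$ is at most $\Sigma:=N_1+\dots+N_{2r}$.

### 5.2. The scheme of a program

Below, $\varepsilon$ ranges over the signs $+$ and $-$. For each instruction $i$ there is a positive column $X_i^+$ and a negative column $X_i^-$, of sizes $N_i^+$ and $N_i^-$. They are starred exactly when the instruction is open. We compute the forms $g_i$ with $N_i=N_i^+$.

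For $0\le i\le s$, let $P_i^\varepsilon$ be the total weight of $X_1^\varepsilon\cup\dots\cup X_i^\varepsilon$, and put $Z_i=P_i^++P_i^-$.

We use the same symbol for a cut and its value. The cuts are $d_i^\varepsilon,u_i^\varepsilon$ for $0\le i\le s$, then $t_i^\varepsilon$ for $1\le i\le s$, and finally $\xi,\Xi,h^+,h^-$. The rows are

$$d_i^\varepsilon\le P_i^\varepsilon\le u_i^\varepsilon, \tag{4}$$

$$P_{i-1}^\varepsilon+w_\alpha\ge t_i^\varepsilon\qquad(\alpha\in X_i^\varepsilon), \tag{5}$$

$$\xi\ge P_s^+,\qquad \Xi\ge P_s^+. \tag{6}$$

For given $i$ and $\varepsilon$, (5) is a single row, with $1^*$ in column $X_i^\varepsilon$ if the instruction is open.

Put $Q=2+\max_i\sum_j|c_{ij}|$, and define the following linear forms in the cuts:

$$\begin{aligned}
E_i&=\sum_\varepsilon\sum_{j=0}^i(u_j^\varepsilon-d_j^\varepsilon), &\rho_i&=E_i+\sum_\varepsilon(u_i^\varepsilon-d_0^\varepsilon),\\
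\delta^+&=h^+-u_0^+-(\xi+\Xi-2d_0^+), &\delta^-&=d_0^+-h^--(\xi+\Xi-2d_0^+),\\
\theta&=\xi-d_s^++2(\rho_s+\delta^++\delta^-), &\Theta&=\Xi-d_s^++3s(u_{2r}^+-d_0^+),\\
G_i&=a_i\theta+b_i\Theta+\sum_{j<i}c_{ij}(u_j^+-u_{j-1}^+),\quad &\delta_i^\varepsilon&=t_i^\varepsilon-u_{i-1}^\varepsilon-\varepsilon G_i-Q\rho_{i-1}.
\end{aligned}$$

Each has integer coefficients with sum zero. The side constraints are $\delta^+\ge0$, $\delta^-\ge0$ and all $\delta_i^\varepsilon\ge0$. There are $8s+8$ rows and side constraints, $2s$ columns and $6s+8$ cuts, so this is an initial scheme. We evaluate the forms $g_i$ at the values $\theta,\Theta$ just defined.

Let $U$ be the subspace of parameters on which all slacks vanish except the two in (6). On $U$ we have $d_i^\varepsilon=u_i^\varepsilon=P_i^\varepsilon$ and $\rho_i=Z_i$. Hence

$$w_\alpha=\varepsilon G_i+QZ_{i-1}\quad(\alpha\in X_i^\varepsilon),\qquad G_i=a_i\theta+b_i\Theta+\sum_{j<i}c_{ij}(P_j^+-P_{j-1}^+), \tag{7}$$

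$$\theta=(\xi-P_s^+)+2Z_s,\qquad \Theta=(\Xi-P_s^+)+3sP_{2r}^+. \tag{8}$$

These formulas determine a point of $U$ recursively from $\theta$ and $\Theta$. By induction they also show that, on $U$,

$$\text{if }N_j^+=N_j^-\text{ for all }j<i,\text{ then }\quad G_i=g_i\quad\text{and}\quad Z_i=(N_i^+-N_i^-)g_i. \tag{9}$$

**Lemma 5.** *If a size vector is regular, then $N_i^+=N_i^-$ for all $i$, and these multiplicities are correct.*

**Proof.** By (A1), $U$ is a plane and $F=U\cap K$ is a two-dimensional cone. Since $\theta,\Theta$ determine a point of $U$, they are coordinates on this plane.

Suppose $i$ is the first index with $N_i^+\ne N_i^-$. Instruction $i$ is open, so $g_i$ is a non-zero form and instruction $i+1$ is its fixed copy. By (7) and (9), the two variables of that copy have weights $\pm g_i+QZ_i$. Now (A2) gives

$$Q\,|N_i^+-N_i^-|\,|g_i|\le g_i\quad\text{on }F.$$

This is impossible, because $Q\ge2$ and $g_i$ does not vanish identically on $F$.

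Thus all $Z_i$ vanish on $U$, and the weights in $X_i^+$ equal $g_i$. For a test $T=a\theta+b\Theta$, condition (A2) gives $|2T|\le\theta$ on $F$. By (8), $\theta$ is now one of the two slacks in (6). So $F$ has an edge on which $\theta=0$ and $\Theta\ne0$, which forces $b=0$. A point of $F$ with $\theta>0$ then gives $|2a|\le1$. Since $a$ is an integer, $a=0$. □

**Lemma 6.** *If $N_i^+=N_i^-$ for all $i$ and (★) holds, then the size vector is proper.*

**Proof.** If all slacks vanish, then (8) and (9) give $\theta=0$ and $\Theta=3s\Sigma\theta=0$, so all parameters vanish. The number of slacks equals the dimension, and (A1) follows.

From now on we work on $K$. For $\alpha\in X_i^\varepsilon$ define the *error* $\nu_\alpha=w_\alpha-\varepsilon g_i$, and put

$$\eta_i^\varepsilon=t_i^\varepsilon-P_{i-1}^\varepsilon-\varepsilon g_i.$$

Since paired blocks have equal sizes, $Z_i$ is the total error of the blocks with index at most $i$. By (4), $E_i\ge0$ and $\rho_i\ge Z_i+E_i$. We claim that

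$$\nu_\alpha\ \ge\ \eta_i^\varepsilon\ \ge\ \delta_i^\varepsilon+Z_{i-1}+E_{i-1}\ \ge\ 0\qquad(\alpha\in X_i^\varepsilon). \tag{10}$$

The first inequality is (5). For the others, assume inductively that the errors in earlier blocks are non-negative. Then for $j<i$,

$$|u_j^+-u_{j-1}^+-N_jg_j|\le Z_{i-1}+E_{i-1}\le\rho_{i-1}.$$

Hence $|G_i-g_i|\le(Q-1)\rho_{i-1}$, and

$$\eta_i^\varepsilon=\delta_i^\varepsilon+(u_{i-1}^\varepsilon-P_{i-1}^\varepsilon)+\varepsilon(G_i-g_i)+Q\rho_{i-1}\ \ge\ \delta_i^\varepsilon+\rho_{i-1}.$$

This proves (10). The definitions of $\theta$ and $\Theta$ now give

$$Z_s+E_s+\delta^++\delta^-\le\theta/2,\qquad \Theta\ge3sP_{2r}^+\ge3s\Sigma\,\theta. \tag{11}$$

By (★), every $g_i$ is at least $\theta$. So $\varepsilon w_\alpha\ge g_i-Z_s\ge\theta/2$ for $\alpha\in X_i^\varepsilon$, which proves (A2). By (10) and (11), each side constraint has slack at most $\theta/2$, which proves (A4).

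For a point $\mathbf x$, write $w\cdot\mathbf x=g(\mathbf x)+\nu(\mathbf x)$. Here $g(\mathbf x)$ is the sum of the forms $\varepsilon g_i$ over the ones of $\mathbf x$, and $\nu(\mathbf x)\in[0,Z_s]$ is the sum of their errors.

Let $\tau$ be one of the cuts in (4) or (5), let $\mathbf a$ be a point of its row, and put $e=\tau-g(\mathbf a)$. In case (4),

$$-E_i\le e\le Z_i+E_i. \tag{12}$$

In case (5) we have $0\le e\le Z_{i-1}+\eta_i^\varepsilon$, and so, by (10),

$$0\le e\le\min(Z_i,\,2\eta_i^\varepsilon). \tag{13}$$

In both cases

$$w\cdot\mathbf x-\tau=\bigl(g(\mathbf x)-g(\mathbf a)\bigr)+\bigl(\nu(\mathbf x)-e\bigr),\qquad |\nu(\mathbf x)-e|\le\theta/2. \tag{14}$$

Taking $\mathbf x=\mathbf a$ shows that these cuts lie within $\theta/2$ of $[S^-,S^+]$. Since $S^+\ge\theta$ and $S^++S^-=Z_s\ge0$, they lie in $[-2S^+,2S^+]$. Also $\xi,\Xi\ge S^+$, $h^+\ge\xi+\Xi$ and $h^-\le-(\xi+\Xi)$. This proves (A5), and it proves (A3) for the cuts $\xi,\Xi,h^\pm$.

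It remains to show that the form (14) is definite. The $\theta$-coefficient of $g(\mathbf x)-g(\mathbf a)$ has absolute value at most $2s\Sigma$. If this integer form is non-zero, then by (11) it is at least $\theta$ throughout $K$ or at most $-\theta$ throughout $K$. In that case it determines the sign of (14).

Suppose finally that $g(\mathbf x)=g(\mathbf a)$ as forms, and that $\mathbf x$ is not a point of the row. Every point $\mathbf a'$ of the row has $g(\mathbf a')=g(\mathbf a)$ and has ones only in blocks of sign $\varepsilon$. Then $\mathbf x$ has a one in a block of sign $\varepsilon$ at a position where $\mathbf a'$ has a zero. Otherwise $\varepsilon(g(\mathbf a')-g(\mathbf x))$ would be a non-empty sum of forms $g_j$, which is non-zero by (★). This leaves two possibilities.

1. The point $\mathbf x$ has a one in a block $X_j^\varepsilon$ with $j>i$. Then $\nu(\mathbf x)\ge Z_i+E_i\ge e$ by (10), (12) and (13).
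2. The row is (5), and $\mathbf x$ has at least two ones in $X_i^\varepsilon$. Then $\nu(\mathbf x)\ge2\eta_i^\varepsilon\ge e$ by (10) and (13).

In both cases $w\cdot\mathbf x\ge\tau$ throughout $K$. This proves (A3). □

We can now prove the main result.

**Theorem 6.** *From a polynomial $p\in\mathbb Z[x_1,\dots,x_k]$ one can compute a pattern $P$ and polynomials $p_{k+1},\dots,p_m$ with non-negative integer coefficients such that the admissible size vectors of $P$ are exactly the vectors*

$$\bigl(\mathbf x,\ p_{k+1}(\mathbf x),\dots,p_m(\mathbf x)\bigr)\qquad\text{with }\ \mathbf x\in\mathbb N^k,\ \ p(\mathbf x)=0.$$

**Proof.** Apply Theorem 5 to the scheme of the program of $p$. An admissible vector is regular, so by Lemma 5 it satisfies $N_i^+=N_i^-$ and has correct multiplicities. Conversely, such a vector is proper by Lemma 6, and hence admissible.

List first the positive columns of sizes $n_1,\dots,n_k$. For correct multiplicities, every other starred column has one of the sizes $n_1,\dots,n_r$, which are polynomials of the required kind. □

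## 6. Undecidability and restrictions

Whether one given size vector is admissible can be checked by Lemma 1. Together with Theorems 2 and 6, this determines exactly which sets of block sizes can occur.

**Corollary 2.** *A set $S\subseteq\mathbb N^k$ is the projection, to $k$ of the coordinates, of the set of admissible vectors of some pattern if and only if $S$ is recursively enumerable. In particular, there is a pattern for which the possible sizes of the first block form an undecidable set.*

All functions in the second statement can be represented with a bounded number of distinct weights.

The symmetric variables extension of [11] enlarges a block and keeps the pattern. The second part of the next corollary shows that there is no effective criterion for enlargements of this kind in general.

**Corollary 3.** *The following problems are undecidable.*

1. *Given a pattern, decide whether it has an admissible size vector.*
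2. *Given a function in $\mathcal T$ by a pattern and an admissible size vector, decide whether some blocks can be enlarged so that the vector remains admissible.*

**Proof.** Part 1 follows from Theorems 2 and 6. For part 2, let $p$ be a polynomial with $p(1,\dots,1)\ne0$, and apply Theorem 6 to $p(\mathbf x)\sum_i(x_i-1)^2$. The zero $(1,\dots,1)$ gives a computable admissible vector, and every admissible vector is coordinatewise at least this one. A second admissible vector exists if and only if $p$ has a positive integer zero. □

By Dickson's lemma [4], every subset of $\mathbb N^m$ has finitely many minimal elements. Let $\beta(t)$ be the largest number of variables of a function given by a minimal admissible vector of a pattern of width at most $t$. By Lemma 3, every function in $\mathcal T$ with at most $t$ distinct weights is obtained by enlarging blocks of a function in $\mathcal T$ with at most $\beta(t)$ variables. A computable bound on $\beta$ would decide the first problem of Corollary 3 by a finite search.

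**Corollary 4.** *The function $\beta$ is not bounded above by any computable function.*

Finally, we determine the closure of $\mathcal T$ under restrictions, which strengthens [11, Corollary 2].

**Theorem 7.** *Every threshold function is a restriction of a function in $\mathcal T$.*

**Proof.** Let $h$ be a threshold function. The set $\mathcal T$ is closed under negating variables, and $h$ is a restriction of $h\wedge y$. So we may assume that $h(\mathbf x)=1$ if and only if $\sum_{i=1}^kq_ix_i>q_0$, where $q_0,\dots,q_k$ are positive integers and equality never occurs.

Take the program of the system $n_1=1$, with correct multiplicities, and append fixed instructions with forms $q_0\Theta,\dots,q_k\Theta$. Property (★) still holds. Since the proof of Lemma 6 uses no other property of the program, that lemma and Theorem 5 give a function $f\in\mathcal T$.

For $1\le i\le k$, let $x_i$ be the positive variable of the instruction $q_i\Theta$. Set the negative variable of the instruction $q_0\Theta$ to 1 and the other variables of the scheme to 0. Set the further variables to the assignment $\mathbf z_j$ of the cut $u_0^+$. By (14) and the discussion following it, the value of $f$ is determined by the sign of the non-zero form $(\sum_iq_ix_i-q_0)\Theta$. So this restriction is $h$. □

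## 7. Concluding remarks and open problems

We have shown that the threshold functions with minimum specification number encode all Diophantine equations, and that an undecidable set already arises with a bounded number of distinct weights. Membership of an individual function in $\mathcal T$ remains decidable. What is impossible is a classification from which one can effectively tell whether a given pattern of essential points occurs.

The question in [11] does not fix a formal meaning of "operation". Corollary 1 answers it for conservative operations that add boundedly many variables. It says nothing about operations that discard essential points or add arbitrarily many variables at once, although Corollary 3 limits what any description based on them could decide.

The patterns produced by Theorem 5 are very wide, and we have not tried to economize. It would be interesting to find the least width at which an undecidable set of block sizes appears, and to classify the admissible vectors of patterns of small width. Theorem 3 shows that such a classification involves nonlinear equations from width 3 on.
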